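\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When UMAP Is Spectral Clustering:\\ Sharp Guarantees for Its Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
UMAP is often described as a spectral method because its attractive term resembles a Laplacian quadratic form. That resemblance does not determine what its optimal embeddings look like. We prove that \textbf{minimizers of the UMAP loss display the spectral clusters once the eigengap exceeds the conductance by a logarithmic factor, and that the logarithm is necessary}. Suppose the fuzzy neighbor graph has $K$ clusters of conductance at most $\varphi$, and let $\lambda$ be a lower bound for both the $(K+1)$-st Laplacian eigenvalue and the relative cluster volumes. For small $\eta=\varphi\log(1/\varphi)/\lambda$, every minimizer of the negative-sampling loss separates the clusters, apart from a fraction $O(\eta/\log(1/\eta))$ of the points. This holds for the default kernel without linearization, already in the plane, with constants independent of the numbers of points, neighbors and clusters. The rate is optimal. We also construct data sets with $\lambda_3/\lambda_2$ arbitrarily large on which spectral clustering is exact and every UMAP minimizer fails. The upper bounds extend to approximate minimizers and to the nominal cross-entropy loss.
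\end{abstract}

\section{Introduction}

UMAP \cite{mcinnes} builds a weighted nearest-neighbor graph and draws it, usually in the plane, by balancing attraction along edges against repulsion between all pairs. Its users read clusters off the drawing. Spectral clustering works on the same kind of graph and has a developed theory: it recovers $K$ balanced clusters whenever their conductance is small compared with the eigenvalue $\lambda_{K+1}$ \cite{psz,ms}.

Yang \cite{yang} recently argued that the two methods are the same. The main theorem of that paper writes UMAP's attraction as a Laplacian quadratic form and identifies UMAP's initialization with a spectral embedding. The first statement is exact if the kernel is replaced by a Gaussian, and holds to first order for the Cauchy kernel if all edges are drawn short. The repulsion is kept as an unspecified regularizer, so no property of the minimizers follows. UMAP's default kernel, whose exponent is $b<1$, is not covered. Cluster recovery theorems exist for the early exaggeration phase of $t$-SNE \cite{ls,ahk,cm} and for optimal SNE embeddings of well-separated data \cite{ss}. We know of none for minimizers of the UMAP loss.

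This paper supplies such a theorem and shows that it is sharp.

\begin{quote}
\textbf{Main Result.} For clusters of conductance $\varphi$ that are not too small, every minimizer of UMAP's negative-sampling loss separates almost all of the points correctly when $\lambda_{K+1}\gg\varphi\log(1/\varphi)$. The weaker condition $\lambda_{K+1}\gg\varphi$, which suffices for spectral clustering, does not suffice for UMAP.
\end{quote}

The difficulty is that UMAP's attraction grows only logarithmically. A bound on the loss therefore allows exponentially long edges, and shrinking the drawing to shorten them raises the repulsion at every scale. We \emph{fold} the drawing instead, along random hyperplanes that avoid its dense regions. The argument then runs as follows:
\[
\text{near-minimal loss}\;\Longrightarrow\;\text{few long edges}\;\Longrightarrow\;\text{small Laplacian energy}\;\Longrightarrow\;\text{visible clusters}.
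\]

\paragraph{Implications.} The results (1) show that a wide gap in an optimal drawing always comes from a light cut in the graph, (2) give the worst-case fraction of misplaced points up to a constant, and (3) show that minimizing the loss can destroy clusters that the spectral initialization separates perfectly.

\section{Background}

\subsection{UMAP: Graph and Losses}

\paragraph{Step 1: The fuzzy graph.} Each data point $x_i$, $i\in[n]$, gives its $k$ nearest neighbors the weights $v_{j|i}=\exp(-\max(0,\|x_i-x_j\|-\rho_i)/\sigma_i)$, and all other points weight zero. Here $\rho_i$ is the distance to the nearest neighbor, and $\sigma_i$ solves $\sum_j v_{j|i}=\log_2k$. We assume that this equation is solvable. The symmetric weights are $v_{ij}=v_{j|i}+v_{i|j}-v_{j|i}v_{i|j}$. Put
\[
\vol=\sum_{i,j}v_{ij},\qquad P_{ij}=\frac{v_{ij}}{\vol},\qquad \pi_i=\sum_jP_{ij},
\]
and write $\pi(S)=\sum_{i\in S}\pi_i$ and $P(S,T)=\sum_{i\in S,j\in T}P_{ij}$. Since $v_{j|i}\le v_{ij}\le v_{j|i}+v_{i|j}$, we have $n\log_2k\le\vol\le2n\log_2k$, and
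\begin{equation}\label{eq:P}
\pi_i\ge\frac1{2n},\qquad P(S,S)\le\frac{2|S|}{n}.
\end{equation}

\paragraph{Step 2: The loss.} For an embedding $Y=(y_i)$ in $\R^d$, let $r_{ij}=\|y_i-y_j\|$. UMAP's kernel is $\Phi(r)=(1+ar^{2b})^{-1}$, with default values of $b$ near $0.8$ or $0.9$ \cite{yang,bbk}. Set
\[
\psi(r)=-\log\Phi(r)=\log(1+ar^{2b}),\qquad g(r)=-\log(1-\Phi(r))=\log\Bigl(1+\frac1{ar^{2b}}\Bigr).
\]
With the convention $0\cdot\infty=0$, the loss divided by $\vol$ is
\begin{equation}\label{eq:loss}
\cL(Y)=\sum_{i\ne j}\bigl[P_{ij}\,\psi(r_{ij})+W_{ij}\,g(r_{ij})\bigr].
\end{equation}
We call its two parts the attraction and the repulsion.

\paragraph{Step 3: The repulsive weights.} Two choices of $W$ are in use. Each has a strength $\gamma>0$.
\begin{itemize}
\item The \emph{nominal} cross-entropy \cite{mcinnes} has $W_{ij}=(1-v_{ij})/\vol$. For it we put $\gamma=n^2/\vol$.
\item The \emph{sampled} loss is the expected loss under negative sampling, derived by Damrich and Hamprecht \cite{dh}. It has $W_{ij}=\gamma(\pi_i+\pi_j)/(2n)$, where $\gamma$ is the number of negative samples, $5$ by default.
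\end{itemize}
By \eqref{eq:P}, both satisfy
\begin{equation}\label{eq:W}
\frac{\gamma}{2n^2}-P_{ij}\le W_{ij}\le4\gamma\pi_i\pi_j\qquad(i\ne j).
\end{equation}
Our upper bounds use only symmetry, \eqref{eq:P} and \eqref{eq:W}. We call $Y$ a \emph{$\delta$-minimizer} if $\cL(Y)\le\inf\cL+\delta$. On a connected graph minimizers exist, because $\cL$ is lower semicontinuous and coercive modulo translations.

\subsection{Spectral Clustering}

Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the eigenvalues of the normalized Laplacian of $(v_{ij})$. Equivalently, they are the eigenvalues of the form
\[
\cE(f)=\tfrac12\sum_{i,j}P_{ij}(f_i-f_j)^2\quad\text{with respect to}\quad\|f\|_\pi^2=\sum_i\pi_if_i^2 .
\]
The \emph{conductance} of a set $S$ is $P(S,S^c)/\pi(S)$. Spectral clustering embeds the graph in $\R^K$ by the first $K$ eigenfunctions and applies $K$-means. Our benchmark is the following theorem.

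\begin{theorem}[Macgregor and Sun {\cite[Theorem 2]{ms}}]\label{thm:ms}
Let $S_1,\dots,S_K$ be a $K$-way partition that minimizes the largest conductance, and let $\varphi$ be that conductance. Suppose that $1/(2K)\le\pi(S_l)\le2/K$ for all $l$ and that $\lambda_{K+1}/\varphi\ge C_{\rm MS}:=2176(1+\mathsf{APT})$, where $\mathsf{APT}$ is the approximation ratio of the $K$-means routine. Then the output $\hat S_1,\dots,\hat S_K$ of spectral clustering, suitably labeled, satisfies $\sum_l\pi(\hat S_l\triangle S_l)\le C_{\rm MS}\,\varphi/\lambda_{K+1}$.
\end{theorem}

\subsection{Visible Clusters}

We measure drawings by a variant of the criterion of Arora, Hu and Kothari \cite{ahk}.

\begin{definition}[Visualization Error]
For a partition $\mathcal S$ of $[n]$, let $\err(Y,\mathcal S)$ be the smallest fraction of points whose deletion ensures that $r_{ii'}<\frac12r_{ij}$ whenever $i,i'$ are in one cluster and $j$ is in another.
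\end{definition}

\section{Main Result}

Throughout, $C$ and $c$ denote positive constants that depend only on $b$ and $d$. Unnumbered constants may change from line to line.

\begin{theorem}[UMAP Minimizers Display the Spectral Clusters]\label{thm:main}
Let $a>0$, $0<b\le1$ and $d\ge2$. Let $Y$ be a $\delta$-minimizer of the nominal or the sampled loss.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Every graph)} Let $b<1$ and $aR^{2b}\ge1$. If $F:\R^d\to[0,1]$ is $(1/R)$-Lipschitz and $f_i=F(y_i)$, then
\[
\cE(f)\le C\Bigl(\frac{\gamma}{aR^{2b}}+\delta\Bigr).
\]
\item[\textup{(b)}] \textbf{(Cluster recovery)} Let $b<1$. Let $\mathcal S=(S_1,\dots,S_K)$, $K<n$, be a partition into sets of conductance at most $\varphi$, where $\varphi>0$. Take
\begin{equation}\label{eq:param}
0<\lambda\le\min\bigl(\lambda_{K+1},\,\gamma\min_l\pi(S_l)\bigr),\qquad\Lambda=\log\Bigl(e+\frac\gamma\varphi\Bigr),\qquad\eta=\frac{\varphi\Lambda}{\lambda}.
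\end{equation}
Then
\begin{equation}\label{eq:main}
\err(Y,\mathcal S)\le C\Bigl(\frac{\eta}{\log(2+1/\eta)}+\sqrt{\delta/\lambda}\Bigr).
\end{equation}
\item[\textup{(c)}] \textbf{(Cauchy kernel)} For $b=1$, part \textup{(a)} holds with $\gamma$ multiplied by $\log^3(eaR^2)$, and part \textup{(b)} holds with the bound $C\Lambda^3(\eta+\sqrt{\delta/\lambda})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
Consider the sampled loss with $a,\gamma>0$, $0<b<1$ and $d\ge2$. In each case below there is a Euclidean data set, with a connected fuzzy graph and a partition $\mathcal S$ into two halves of conductance at most $\varphi$, that has the stated properties.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Threshold)} Let $\varphi$ be small enough in terms of $b,d,\gamma$, and let $k=24$. Then $\lambda_2\le\varphi$, $\lambda_3\ge c\varphi\Lambda$, and the second eigenvector is exactly the $\pm1$ indicator of $\mathcal S$. Yet every minimizer has $\err(Y,\mathcal S)\ge1/4$.
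\item[\textup{(b)}] \textbf{(Rate)} Let $0<\varphi\le\lambda\le c\min(1,\gamma)$, and let $k=n-1$. Then \eqref{eq:param} holds, and every minimizer has
\[
\err(Y,\mathcal S)\ge c\min\Bigl(1,\frac{\eta}{\log(2+1/\eta)}\Bigr).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{thm:main}}

There are four steps. Rescaling $Y$, we assume that $a=1$. The function $\psi(r)$ is increasing and concave as a function of $r^2$, and
\begin{equation}\label{eq:elem}
\psi(r+R)-\psi(r)\le\log2+\log\Bigl(1+\frac{R^{2b}}{1+r^{2b}}\Bigr),\qquad\frac1{1+r^{2b}}\le g(r)\le\frac1{r^{2b}}.
\end{equation}
For $R\ge1$, put $\omega(R)=R^{-2b}$ if $b<1$ and $\omega(R)=R^{-2}\log^2(eR)$ if $b=1$. Let $\nu$ be a measure on $[0,\infty)$ of mass at most $1$ such that $\nu([0,u])\le C(u/R)^2\log(eR/u)$ for $0<u\le R$. Since $|g'(u)|=2b/(u(1+u^{2b}))$,
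\begin{equation}\label{eq:layer}
\int g\,d\nu\le g(R)+\int_0^R|g'(u)|\,\nu([0,u])\,du\le C\omega(R).
\end{equation}
In particular, because $d\ge2$, a uniform point $Z$ in a ball of radius $R$ satisfies
\begin{equation}\label{eq:shift}
\E\,g(\|x+Z\|)\le C\omega(R)\qquad\text{for every }x\in\R^d.
\end{equation}
For $I\subseteq[n]$, let $\cL_I$ be the sum \eqref{eq:loss} restricted to $i,j\in I$, and let $\Delta_I=\cL_I(Y)-\inf\cL_I$.

\paragraph{Step 1: Any drawing can be folded cheaply.}
The dense regions are identified by a covering argument in the style of Cartan's lemma in potential theory.

\begin{lemma}[Folding]\label{lem:fold}
Let $(y_i)_{i\in I}$ be any configuration with finite loss $\cL_I$. Let $R\ge1$, and let $A\subseteq I$ be a possibly empty set whose points lie in a ball of radius $R$. There is a random configuration whose distances satisfy $r'_{ij}\le r_{ij}$, $\E(r'_{ij})^2\le CR^2$, and
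\begin{equation}\label{eq:cost}
\E\sum_{i\ne j\in I}W_{ij}\bigl(g(r'_{ij})-g(r_{ij})\bigr)\le C\gamma\,\pi(I)\,\pi(I\setminus A)\,\omega(R).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Protected balls.} Put $\mu_j=\pi_j/\pi(I)$ for $j\in I$, and
\[
\alpha_i=\max\{r\ge0:\mu\{j:r_{ij}\le r\}\ge r/R\}.
\]
By this definition,
\begin{equation}\label{eq:sparse}
\mu\{j:\alpha_i<r_{ij}\le r\}\le r/R\qquad\text{for all }r>0.
\end{equation}
By Vitali's covering lemma, the closed balls $B(y_i,\alpha_i)$ are covered by the threefold dilates of a disjoint subfamily. The radii in that subfamily sum to at most $R$, because $\mu$ has mass $1$. Let $\Omega$ be the union of all the balls $B(y_i,\alpha_i)$ and the ball containing $A$. The projection of $\Omega$ onto any line has measure at most $6R+2R=8R$.

\textit{One fold.} Choose a uniform unit vector $\xi$. Independently, choose $h$ with $1/h$ uniform on $[1/(32R),1/(16R)]$, and then $s$ uniform on $[0,2h]$. Let $T$ be the $1$-Lipschitz map that replaces the coordinate $\xi\cdot y$ by $\dist(\xi\cdot y-s,2h\Z)$ and keeps the component orthogonal to $\xi$. It is an isometry between consecutive \emph{creases}, the hyperplanes $\xi\cdot y\in s+h\Z$. We apply $T$ if no crease meets $\Omega$, and otherwise do nothing. Given $\xi$ and $h$, we apply $T$ with probability at least $1-8R/h\ge\frac12$. Since $\E(\xi\cdot z)^2=\|z\|^2/d$, the new distances satisfy
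\begin{equation}\label{eq:contract}
\E(r'_{ij})^2\le q\,r_{ij}^2+(32R)^2,\qquad q=1-\frac1{2d}.
\end{equation}

\textit{One pair.} Let $X_{ij}$ be the event that some crease strictly separates $y_i$ from $y_j$, and let $\tilde r_{ij}=\|Ty_i-Ty_j\|$. We claim that
\begin{equation}\label{eq:pair}
\Pr(X_{ij},\ \tilde r_{ij}\le u)\le C\,\frac uR\,\min\Bigl(1,\frac u{r_{ij}}\Bigr)\qquad(0<u\le R).
\end{equation}
The component of $y_i-y_j$ orthogonal to $\xi$ must have length at most $u$. This depends only on $\xi$ and, as $d\ge2$, has probability at most $C\min(1,u/r_{ij})$. Now fix $\xi$, and put $t=|\xi\cdot(y_i-y_j)|$ and $D=\xi\cdot(Ty_i-Ty_j)$. We must also have $|D|\le u$, and there are two cases.
\begin{itemize}
\item An odd number of creases separates the pair. Given $h$, the function $D$ of $s\in\R/2h\Z$ is piecewise linear with at most four pieces, and in this case its slope is $\pm2$. So the case has probability at most $4u/(2h)\le u/R$.
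\item A positive even number of creases separates the pair. Then $t\ge16R$ and $|D|=h\dist(t/h,2\Z)$. The variable $t/h$ is uniform on an interval of length $t/(32R)\ge\frac12$, so it lies within $u/(16R)$ of $2\Z$ with probability at most $Cu/R$.
\end{itemize}
This proves \eqref{eq:pair}.

\textit{The cost of one fold.} The distance $r_{ij}$ changes only if a crease that misses $\Omega$ separates the pair. In that event $r_{ij}>\max(\alpha_i,\alpha_j)$, and $i,j$ are not both in $A$. By \eqref{eq:W}, the expected increase in repulsion is at most
\begin{equation}\label{eq:onecost}
8\gamma\,\pi(I)\sum_{i\in I\setminus A}\pi_i\sum_{j:\,r_{ij}>\alpha_i}\mu_j\,\E\bigl[g(\tilde r_{ij})\mathbf 1_{X_{ij}}\bigr].
\end{equation}
For $0<u\le R$, \eqref{eq:sparse} gives
\[
\sum_{j:\,r_{ij}>\alpha_i}\mu_j\min\Bigl(1,\frac u{r_{ij}}\Bigr)=\int_0^1\mu\Bigl\{j:\alpha_i<r_{ij}\le\frac ut\Bigr\}\,dt\le\int_0^1\min\Bigl(1,\frac u{tR}\Bigr)dt=\frac uR\log\frac{eR}u .
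\]
With \eqref{eq:pair} and \eqref{eq:layer}, this bounds the inner sum in \eqref{eq:onecost} by $C\omega(R)$. So one fold satisfies \eqref{eq:cost}.

\textit{Iteration.} Fold successively at the scales $R_t=q^{-t/4}R$ for $t=N,N-1,\dots,0$, recomputing $\Omega$ each time. The maps are $1$-Lipschitz, so $A$ stays in a ball of radius $R$. The costs add up to \eqref{eq:cost}, because $\sum_t\omega(R_t)\le C\omega(R)$. By \eqref{eq:contract}, the final distances satisfy
\[
\E(r'_{ij})^2\le q^{N+1}r_{ij}^2+(32R)^2\sum_{t\ge0}q^{t/2},
\]
which is at most $CR^2$ for large $N$.
\end{proof}

\paragraph{Step 2: A near-minimizer has few long edges.}
Define the truncated Laplacian energy
\[
Q_I(R)=\sum_{i,j\in I}P_{ij}\min(1,r_{ij}^2/R^2).
\]

\begin{lemma}\label{lem:edges}
There is a constant $C_1\ge1$ such that, for $R$ and $A$ as in Lemma~\ref{lem:fold},
\begin{align}
\sum_{i,j\in I}P_{ij}\log_+\frac{r_{ij}}{C_1R}&\le C\bigl(\Delta_I+\gamma\,\pi(I)\,\pi(I\setminus A)\,\omega(R)\bigr),\label{eq:long}\\
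Q_I(R)&\le C\bigl(\Delta_I+\gamma\,\pi(I)^2R^{-2b}\bigr).\label{eq:Q}
\end{align}
If $b=1$, the last term of \eqref{eq:Q} carries an additional factor $\log^3(eR)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fold} to $Y$. No attractive term increases. Jensen's inequality gives $\E\psi(r'_{ij})\le\psi(CR)\le2b\log(C_1R)$, while $\psi(r_{ij})\ge2b\log r_{ij}$. So the expected attraction falls by at least $2b$ times the left side of \eqref{eq:long}. The loss $\cL_I$ cannot fall by more than $\Delta_I$, and \eqref{eq:long} follows from \eqref{eq:cost}.

Next, compare $Y$ with $Y/2$. We have $\psi(r)-\psi(r/2)\ge c\min(1,r^2)$ and $g(r/2)-g(r)\le\log4$. Hence $Q_I(1)\le C(\Delta_I+\gamma\pi(I)^2)$. For all $u\ge1$ it follows that
\[
\tau(u):=\sum_{i,j\in I}P_{ij}\mathbf 1_{r_{ij}>u}\le C\bigl(\Delta_I+\gamma\,\pi(I)^2\omega(u)\bigr).
\]
Indeed, for $u\le eC_1$ we use $\tau(u)\le Q_I(1)$, and otherwise \eqref{eq:long} with $A=\emptyset$ and $R=u/(eC_1)$. Substituting into $R^2Q_I(R)=Q_I(1)+\int_1^R2u\,\tau(u)\,du$ gives \eqref{eq:Q}.
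\end{proof}

The function $f$ in part (a) satisfies $\cE(f)\le Q_{[n]}(R)$, and $\Delta_{[n]}\le\delta$. This proves (a) and the first claim of (c).

\paragraph{Step 3: The clusters decouple and concentrate.}
Put
\[
m_l=\pi(S_l),\qquad\eps=\max(\varphi\Lambda,\sqrt{\delta\lambda}),\qquad\zeta=\eps/\lambda=\max(\eta,\sqrt{\delta/\lambda}).
\]
We may assume that $\zeta\le c_0$, for a small constant $c_0$ chosen last, since otherwise the claimed bounds are trivial. Then $\delta\le\eps\le\gamma$ and $\varphi\le\eps\le\lambda_{K+1}/4\le\frac12$.

\begin{lemma}\label{lem:decouple}
We have $\sum_l\Delta_{S_l}\le C\eps$. Moreover, call $S_l$ \emph{crowded} if
\[
\sum_{i\in S_l,\,j\notin S_l}W_{ij}\,g(r_{ij})>C_2m_l\eps .
\]
For a suitable constant $C_2$, the crowded clusters have total $\pi$-mass at most $\delta/\eps$.
\end{lemma}

\begin{proof}
Let $R=(\gamma/\eps)^{1/b}\ge1$. Then $\gamma\omega(R)\le C\eps$ and $\varphi\,\psi(CR)\le C\varphi\Lambda\le C\eps$. Let $Z_1,\dots,Z_K$ be independent and uniform in $B(0,R)$.

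Take an almost optimal configuration for each $\cL_{S_l}$, and fold it by Lemma~\ref{lem:fold} with $A=\emptyset$. The total expected cost is at most $C\gamma\omega(R)\sum_lm_l^2\le C\eps$. Translate cluster $l$ so that a fixed one of its points lies at $Z_l$. Pairs in different clusters now have mean square distance at most $CR^2$, and their $P$-mass is at most $\varphi$. By Jensen's inequality their expected attraction is at most $C\eps$. Their expected repulsion is at most $C\eps$ by \eqref{eq:W} and \eqref{eq:shift}. Thus $\inf\cL\le\sum_l\inf\cL_{S_l}+C\eps$. Since $\sum_l\cL_{S_l}(Y)\le\inf\cL+\delta$, the first claim follows.

Let $m$ be the total mass of the crowded clusters. Starting from $Y$, translate each crowded $S_l$ by $Z_l$. This affects only pairs in different clusters, at least one of them crowded. These pairs have $P$-mass at most $2\varphi m$ and $W$-mass at most $8\gamma m$. By \eqref{eq:elem}, their attraction rises by at most $Cm\eps$. Their repulsion was at least $C_2m\eps$, and by \eqref{eq:shift} it is now at most $Cm\eps$ in expectation. Hence $(C_2-C)m\eps\le\delta$, and we take $C_2=C+1$.
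\end{proof}

The eigengap enters through the next lemma. The first half of its proof is a form of the structure theorem of \cite{psz,ms}. Let $z_l\in\R^d$ be a coordinatewise $\pi$-weighted median of $(y_i)_{i\in S_l}$.

\begin{lemma}\label{lem:conc}
For any radii $R_1,\dots,R_K>0$,
\[
\sum_l\pi\{i\in S_l:\|y_i-z_l\|>R_l\}\le\frac C\lambda\Bigl(\varphi+\sum_lQ_{S_l}(R_l)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $U$ be the space of functions that are constant on each cluster. For $u\in U$, the inequality $(u_i-u_j)^2\le2u_i^2+2u_j^2$ on pairs in different clusters gives $\cE(u)\le2\varphi\|u\|_\pi^2$. Let $w\ne0$ be orthogonal to $U$. The triangle inequality for $\sqrt\cE$ and the Cauchy--Schwarz inequality bound the Rayleigh quotient on $U\oplus\R w$ by $2\varphi+\cE(w)/\|w\|_\pi^2$. This space has dimension $K+1$, so the bound is at least $\lambda_{K+1}$. Therefore $\|w\|_\pi^2\le2\cE(w)/\lambda$.

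Take $w=f-\bar f$, where $f:[n]\to[0,1]$ and $\bar f\in U$ consists of the $\pi$-weighted cluster means of $f$. Since $|w|\le1$,
\begin{equation}\label{eq:poincare}
\|f-\bar f\|_\pi^2\le\frac1\lambda\Bigl(4\varphi+\sum_l\sum_{i,j\in S_l}P_{ij}(f_i-f_j)^2\Bigr).
\end{equation}
For each of the $2d$ signed coordinate vectors $\xi$, define $f_i=\min\bigl(1,\sqrt d\,(\xi\cdot(y_i-z_l))_+/R_l\bigr)$ for $i\in S_l$. This function vanishes on at least half the mass of each cluster. So $\bar f\le\frac12$ and $\pi\{f=1\}\le4\|f-\bar f\|_\pi^2$. The double sum in \eqref{eq:poincare} is at most $d\sum_lQ_{S_l}(R_l)$. Finally, every $i\in S_l$ with $\|y_i-z_l\|>R_l$ has $f_i=1$ for some $\xi$.
\end{proof}

\paragraph{Step 4: The cores are large and far apart.}
For $x\ge1$, put $R_l(x)=(x\gamma m_l/\lambda)^{1/(2b)}$. This is at least $1$ by \eqref{eq:param}. Define
\[
\theta_l(x)=\pi\{i\in S_l:\|y_i-z_l\|>R_l(x)\},\qquad\theta(x)=\sum_l\theta_l(x),\qquad Q(x)=\sum_lQ_{S_l}(R_l(x)).
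\]
We use the scales $x_1=\zeta^{-1/2}$, $x_2=\zeta^{-3/4}$ and $x_3=c_1/\zeta$, where $c_1=1/(20000\,C_2)$.

\textit{Size of the cores for $b<1$.} Inequality \eqref{eq:Q} and Lemmas~\ref{lem:decouple} and~\ref{lem:conc} give
\begin{equation}\label{eq:first}
Q(x)\le C(\eps+\lambda/x),\qquad\theta(x)\le C(\zeta+1/x).
\end{equation}
To gain a further logarithm we fold again, this time protecting the cores. Apply \eqref{eq:long} with $I=S_l$, $R=R_l(x_1)$ and $A=\{i\in S_l:\|y_i-z_l\|\le R\}$, and sum over $l$:
\[
\sum_l\sum_{i,j\in S_l}P_{ij}\log_+\frac{r_{ij}}{C_1R_l(x_1)}\le C\Bigl(\eps+\frac{\lambda\,\theta(x_1)}{x_1}\Bigr)\le C\eps .
\]
If $r_{ij}>R_l(x_2)$, the logarithm is at least $\frac1{8b}\log(1/\zeta)-\log C_1\ge c\log(1/\zeta)$. Such pairs therefore have total $P$-mass at most $C\eps/\log(1/\zeta)$. Treating them separately from the shorter pairs gives
\[
Q(x_3)\le\frac{C\eps}{\log(1/\zeta)}+\Bigl(\frac{x_2}{x_3}\Bigr)^{1/b}Q(x_2)\le\frac{C\eps}{\log(1/\zeta)}+C\eps\,\zeta^{(1/b-1)/4}\le\frac{C\eps}{\log(1/\zeta)} .
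\]
Also $\varphi\le\eps/\Lambda\le\eps/\log(1/\zeta)$, because $\gamma/\varphi\ge\lambda/\eps$. Lemma~\ref{lem:conc} now yields
\begin{equation}\label{eq:theta}
\theta(x_3)\le C\zeta/\log(1/\zeta).
\end{equation}

\textit{Size of the cores for $b=1$.} Here $\log(eR_l(x_3))\le C\Lambda$. Inequality \eqref{eq:Q} and Lemmas~\ref{lem:decouple} and~\ref{lem:conc} give directly
\begin{equation}\label{eq:theta1}
\theta(x_3)\le C\zeta\Lambda^3 .
\end{equation}

\textit{Separation.} Let $A_l=\{i\in S_l:\|y_i-z_l\|\le R_l(x_3)\}$. Delete the points outside these cores, the clusters with $\theta_l(x_3)>m_l/16$, and the crowded clusters. By \eqref{eq:P}, the fraction of points deleted is at most
\begin{equation}\label{eq:deleted}
2\bigl(17\,\theta(x_3)+\delta/\eps\bigr)\le34\,\theta(x_3)+2\sqrt{\delta/\lambda}.
\end{equation}
Since $\varphi\le\frac12$, \eqref{eq:P} also gives $m_l\le2P(S_l,S_l)\le4|S_l|/n$. So each surviving core has $|A_l|/n\ge m_l/4-2\theta_l(x_3)\ge m_l/8$.

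Take two surviving clusters $l\neq l'$ with $m_{l'}\le m_l$, and let $R=R_l(x_3)\ge R_{l'}(x_3)$. By \eqref{eq:W} and $\varphi\le\zeta\lambda\le\zeta\gamma m_l$,
\[
\sum_{i\in A_{l'},\,j\in A_l}W_{ij}\ge\frac{\gamma m_lm_{l'}}{128}-\varphi m_{l'}\ge\frac{\gamma m_lm_{l'}}{256}.
\]
Suppose that $\|z_l-z_{l'}\|\le6R$. Then all these pairs have $r_{ij}\le8R$, so
\[
g(r_{ij})\ge\frac1{65R^{2b}}=\frac{\eps}{65c_1\gamma m_l}.
\]
Their repulsion is at least $m_{l'}\eps/(16640\,c_1)>C_2m_{l'}\eps$. This makes $S_{l'}$ crowded, a contradiction. Hence distances between the two cores exceed $4R$, while distances within either core are at most $2R$.

It follows that \eqref{eq:deleted} bounds $\err(Y,\mathcal S)$. Inserting \eqref{eq:theta} proves (b), and inserting \eqref{eq:theta1} completes (c). \hfill$\square$

\subsection{Synthesis: UMAP Draws the Output of Spectral Clustering}

\begin{corollary}
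Assume the hypotheses of Theorem~\ref{thm:ms} with $\varphi>0$, and let $\hat{\mathcal S}$ be the output of spectral clustering. For $b<1$ and $d\ge2$, every minimizer $Y$ of either loss satisfies
\[
\err(Y,\hat{\mathcal S})\le\frac{C\eta}{\log(2+1/\eta)}+\frac{2C_{\rm MS}\,\varphi}{\lambda_{K+1}} .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main}, and also delete the points on which $\mathcal S$ and $\hat{\mathcal S}$ differ. Theorem~\ref{thm:ms} and \eqref{eq:P} bound their number.
\end{proof}

Spectral clustering finds this partition in $K$ dimensions. An optimal UMAP embedding displays it in two, whatever the value of $K$.

\section{Analysis and Discussion}

\subsection{Tightness of the Bounds}

Table~\ref{tab} compares the guarantees. Both entries in its second row are optimal by Theorem~\ref{thm:lower}. If $\varphi\le\lambda^2/\gamma$, then $\log(2+1/\eta)\ge c\Lambda$, and the bound for minimizers becomes $O(\varphi/\lambda)$. So the logarithmic loss relative to spectral clustering disappears once the gap is this wide.

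\begin{table}[h]
\centering
\caption{Guarantees for exact minimizers of the sampled loss, for fixed $\gamma$, balanced clusters, $\lambda=\lambda_{K+1}\le\gamma\min_l\pi(S_l)$, and small $\eta$.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Method} & \textbf{Sufficient gap} & \textbf{Error}\\
\midrule
Spectral clustering \cite{ms} & $\lambda\gg\varphi$ & $O(\varphi/\lambda)$\\
UMAP, $b<1$ (default) & $\lambda\gg\varphi\log(1/\varphi)$ & $\Theta(\eta/\log(1/\eta))$ in the worst case\\
UMAP, $b=1$ & $\lambda\gg\varphi\log^4(1/\varphi)$ & $O(\eta\log^3(1/\varphi))$\\
\bottomrule
\end{tabular}
\end{table}

We do not claim sharpness for $b=1$, for the nominal loss, for the dependence on $\delta$, or for the cluster-size term in \eqref{eq:param}. The constants are not optimized, and they deteriorate as $b\uparrow1$.

\subsection{The Role of Initialization}

Theorem~\ref{thm:main} applies to every embedding of nearly minimal loss, however it was found. It does not assert that stochastic gradient descent finds one, and initialization is known to matter in practice \cite{kl}. In Theorem~\ref{thm:lower}(a), the first coordinate of the spectral initialization separates the two clusters perfectly, but no minimizer displays them. Minimizing the loss is therefore not always a refinement of the spectral solution.

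\subsection{Relationship to Prior Work}

\begin{itemize}
\item Yang \cite{yang} relates the form of the objective to a Laplacian, assuming short edges in the Cauchy case. Lemma~\ref{lem:edges} proves a quantitative short-edge property, and Theorem~\ref{thm:main} draws conclusions about the embedding itself.
\item Damrich and Hamprecht \cite{dh} derived the sampled loss. B\"ohm, Berens and Kobak \cite{bbk} placed UMAP, largely by experiment, between $t$-SNE and Laplacian eigenmaps. Noack \cite{noack} related minimizers of a different layout energy to graph cuts.
\item Linderman and Steinerberger \cite{ls}, Arora, Hu and Kothari \cite{ahk}, and Cai and Ma \cite{cm} analyze the early exaggeration phase of $t$-SNE, where the iteration is almost linear. Their results concern an algorithm and a different objective, and do not describe its minimizers.
\item Shaham and Steinerberger \cite{ss} give the closest positive result on minimizers, for SNE on well-separated data. As noted in \cite{ahk}, it is nontrivial only when there are many more clusters than points per cluster. Theorem~\ref{thm:main} allows any number of clusters and assumes no metric separation.
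\item Yang, Chen and Corander \cite{ycc} observed that a lower $t$-SNE loss can give a worse picture of the clusters. Li and Mossel \cite{lm} prove limitations of global $t$-SNE minimizers, and suggest that separation obtained early can be lost later. Bergam, Snoeck and Verma \cite{bsv} show that $t$-SNE can exaggerate clusters. Theorem~\ref{thm:lower} gives a failure of UMAP that matches a recovery theorem up to constants.
\end{itemize}

\subsection{Implications for Practitioners}

\begin{enumerate}
\item \textbf{Gaps:} Let $b<1$, and suppose that a set $S$ lies at distance at least $R$ from all other points of an optimal drawing, where $aR^{2b}\ge1$. Theorem~\ref{thm:main}(a) with $F(y)=\min(1,\min_{i\in S}\|y-y_i\|/R)$ gives $P(S,S^c)\le C\gamma/(aR^{2b})$. This is a statement about the neighbor graph, and it does not imply a gap between the original data points.
\item \textbf{Negative samples:} For the nominal loss, $\gamma$ is of order $n/\log k$, so $\Lambda$ grows with $n$. For the sampled loss, the guarantee does not depend on $n$.
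\item \textbf{Weak gaps:} When $\lambda_{K+1}/\varphi$ is large but below $\log(1/\varphi)$, the eigenvectors can reveal clusters that no optimal UMAP drawing displays.
\end{enumerate}

\section{Conclusion}

Minimizers of UMAP's sampled loss display the spectral clusters of the fuzzy graph under a gap condition that is stronger than the classical one by exactly one logarithm. For the default range of kernels we determined the worst-case error up to constants. It remains open whether UMAP's stochastic optimizer attains the same guarantee, and what the sharp rate is for the Cauchy kernel.

\appendix
\section{Proof Details: The Lower Bounds}\label{app}

We again take $a=1$. In both examples, each of the two clusters consists of $M$ equal \emph{cells} indexed by $p\in[M]$. The points of each cell are paired into \emph{partners}. All $o(1)$ terms refer to $M\to\infty$ with the other parameters fixed. Write $\cL_\times=\cL-\cL_{S_1}-\cL_{S_2}$ for the loss between the clusters.

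\subsection{Three Tools}

\begin{lemma}[Realization]\label{lem:real}
Let $w$ be a symmetric nonnegative matrix with zero diagonal. Suppose that every row has exactly $k$ positive entries, maximum $1$, and sum $\log_2k$. Then $v_{ij}=2w_{ij}-w_{ij}^2$ is the fuzzy graph of a Euclidean data set.
\end{lemma}

\begin{proof}
We perturb a regular simplex, a device also used in \cite{bsv}. Prescribe the distance $1+\sigma\log(1/w_{ij})$ when $w_{ij}>0$. For the other pairs prescribe $1+\sigma D$, where $D$ exceeds all these logarithms. The Gram matrix of a regular simplex based at a vertex is positive definite, so the distances are Euclidean for small $\sigma>0$. UMAP then computes $\rho_i=1$, $\sigma_i=\sigma$ and $v_{j|i}=w_{ij}$.
\end{proof}

\begin{lemma}[Coincident Points]\label{lem:jitter}
Let $\cL^\circ$ be the sampled loss without the repulsion between points that have the same cell index $p$. Then $\inf\cL\le\inf\cL^\circ+o(1)$.
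\end{lemma}

\begin{proof}
Move each point independently by a uniform vector in $B(0,1/M)$. By uniform continuity, each $\psi(r_{ij})$ changes by $o(1)$ uniformly. We have $g(r)=\psi(r)-2b\log r$, and $\log\|x\|$ is subharmonic for $d\ge2$. So each $g(r_{ij})$ rises by at most $o(1)$ in expectation. Also, every pair now has $\E g=O(\log M)$, and the omitted pairs have $W$-mass at most $\gamma/M$.
\end{proof}

\begin{lemma}[Twins]\label{lem:twins}
Let $|S_1|=|S_2|=n/2$ and $0<\theta\le1$. Suppose that certain \emph{twin pairs} form a regular bipartite graph between subsets of $S_1$ and $S_2$ of size at least $\theta n/2$. Suppose that they have equal weights and total $P$-mass at least $\varphi/5$, counting both orders. If $\gamma/\varphi$ exceeds an absolute constant and $\cL_\times(Y)\le\varphi\Lambda/50$, then $\err(Y,\mathcal S)\ge\theta/4$.
\end{lemma}

\begin{proof}
The mean of $\psi$ over twin pairs is at most $\Lambda/10$. So at least four fifths of them have $1+r_{ij}^{2b}\le e^{\Lambda/2}$. Deleting fewer than $\theta n/4$ points destroys fewer than half of the twin pairs. Hence one such pair $i\in S_1$, $j\in S_2$ survives. Let $r=r_{ij}$.

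If the surviving points were separated, those in $S_1$ would lie within $r$ of $y_i$, and those in $S_2$ within $r$ of $y_j$. Each cluster retains at least $n/4$ points, and the sampled weights are at least $\gamma/(2n^2)$. Therefore
\[
\cL_\times(Y)\ge\frac{\gamma}{16}\,g(3r)\ge\frac{\gamma\,e^{-\Lambda/2}}{144}.
\]
This exceeds $\varphi\Lambda/50$ when $\gamma/\varphi$ is large, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\textit{The graph.} Take a $3$-regular graph on $[M]$ whose spectral gap is at least an absolute constant. Such graphs exist for arbitrarily large $M$ \cite{hlw}. Use cells of six points, and match the two cells of each index $p$ point by point to form the twin pairs. Let $\kappa=c_2\varphi\Lambda$, with $c_2$ chosen below. In the matrix $w$, each point has
\begin{itemize}
\item weight $1$ to its partner and weight $\varphi$ to its twin;
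\item weight $\kappa$ to each of the $18$ points in the adjacent cells of its own cluster;
\item weight $(\log_224-1-18\kappa-\varphi)/4$ to each of the four remaining points of its cell.
\end{itemize}
The last weight lies in $(0,1)$ for small $\varphi$, so Lemma~\ref{lem:real} applies with $k=24$. The fuzzy graph is regular, with degree between $\log_224$ and $2\log_224$. Every point sends the same fraction of its degree to the other cluster, and this fraction lies in $[\varphi/5,\varphi/2]$. Thus the $\pm1$ indicator of the clusters is an eigenvector with eigenvalue at most $\varphi$.

Replacing the vertices of the expander by cells only adds zeros to its normalized adjacency spectrum. So the edges between cells give $\cE(f)\ge c\kappa\|f\|_\pi^2$ whenever $f$ sums to zero on each cluster. Hence $\lambda_3\ge c\kappa$. For small $\varphi$ this exceeds $\varphi$, and the indicator is the second eigenvector.

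\textit{The competitor.} Let $Y$ be a minimizer. For $x\in(\R^d)^M$, let $\mathcal A(x)$ and $\mathcal B(x)$ be the attraction and repulsion between distinct cells of one cluster when all of cell $p$ is placed at $x_p$. Choose a cluster of $Y$ at random, and let the $x_p$ be the positions of independent uniform representatives of its cells. Then $2\E(\mathcal A+\mathcal B)\le\cL_{S_1}(Y)+\cL_{S_2}(Y)$. Fix an outcome $x$ with $2(\mathcal A(x)+\mathcal B(x))\le\cL_{S_1}(Y)+\cL_{S_2}(Y)$.

Put $x'_p=C_3(x_p+Z_p)$, with $Z_p$ independent and uniform in the unit ball. Since $2b<d$, \eqref{eq:elem} gives, for $p\ne p'$ and a large constant $C_3$,
\[
\E\,g(\|x'_p-x'_{p'}\|)\le\frac{C\,C_3^{-2b}}{1+\|x_p-x_{p'}\|^{2b}}\le\tfrac12\,g(\|x_p-x_{p'}\|).
\]
Each value of $\psi$ rises by at most a constant, so $\mathcal A(x')\le\mathcal A(x)+C\kappa$. Now place cell $p$ of \emph{both} clusters at $x'_p$. By Lemma~\ref{lem:jitter},
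\[
\cL(Y)\le\E\bigl[2\mathcal A(x')+4\mathcal B(x')\bigr]+o(1)\le\cL_{S_1}(Y)+\cL_{S_2}(Y)+C\kappa+o(1).
\]
For small $c_2$ and large $M$ this gives $\cL_\times(Y)\le\varphi\Lambda/50$. Lemma~\ref{lem:twins} with $\theta=1$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\textit{The graph.} Let $\theta$ be the largest number in $(0,1]$ with $C_4\theta\log(e/\theta)\le\eta/100$, where $C_4$ is the constant in \eqref{eq:comp} below. Then
\begin{equation}\label{eq:thetalow}
\theta\ge c\min\Bigl(1,\frac\eta{\log(2+1/\eta)}\Bigr)\ge\frac{c\varphi}\lambda,
\end{equation}
because $\varphi\le\lambda$ and $1/\eta\le\gamma/\varphi$. So $\beta=\varphi/(2\theta)$ is at most $C\lambda$, and we may assume that $2\lambda+\beta\le\frac12$.

Use cells of $M$ points, with $M$ even, so that $n=2M^2$. Call the cells of index $p\le\lceil\theta M\rceil$ \emph{marked}. The twin pairs are all pairs between the two marked cells of a common index. Define a symmetric stochastic matrix $N$ as follows. Put $N_{ij}=2\lambda/(M(M-1))$ for points in different cells of one cluster, and $N_{ij}=\beta/M$ for twin pairs. Spread the rest of row $i$ evenly over the $M-2$ points of its cell other than $i$ and its partner.

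Set $w_{ij}=1$ for partners, and
\[
w_{ij}=(\log_2(n-1)-2)\,N_{ij}+\frac1{n-2}
\]
for all other $i\ne j$. For large $M$, Lemma~\ref{lem:real} applies with $k=n-1$. The non-partner weights are $o(1)$, so all degrees are $(2+o(1))\log_2n$. Uniformly over pairs,
\[
W_{ij}=(1+o(1))\frac\gamma{n^2},\qquad P_{ij}=(1+o(1))\frac{N_{ij}}n+o(n^{-2})\quad\text{for non-partners}.
\]
The conductance of each cluster and the $P$-mass of the twin pairs both tend to $\varphi/2$. Pairs in different cells of one cluster have $P_{ij}=(4\lambda+o(1))/n^2$, and pairs in one cell have larger weight. Comparison with two complete graphs gives $\lambda_3\ge2\lambda-o(1)$. Since $\pi(S_1)=\pi(S_2)=\frac12$, \eqref{eq:param} holds for large $M$.

\textit{One cluster.} For $x\in(\R^d)^M$, let $\avg$ denote the mean of a function of $\|x_p-x_{p'}\|$ over $p\ne p'$. Put $H(x)=\avg(4\lambda\psi+\gamma g)$ and $H^*=\inf H$. Choosing random representatives of the cells shows that every $Y$ satisfies
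\begin{equation}\label{eq:within}
\cL_{S_1}(Y)+\cL_{S_2}(Y)\ge(\tfrac12-o(1))H^*.
\end{equation}
By \eqref{eq:shift}, independent uniform points in a ball of radius $(\gamma/\lambda)^{1/(2b)}$ give $H^*\le4\lambda\log(\gamma/\lambda)+C\lambda$. In particular, $H^*$ is bounded as $M\to\infty$. On the other hand, with $t=1+r^{2b}$,
\[
4\lambda\psi(r)+\frac\gamma2g(r)\ge4\lambda\log t+\frac\gamma{2t}\ge4\lambda\log\frac\gamma\lambda-C\lambda .
\]
Fix $x$ with $H(x)\le H^*+\lambda/M$. The last two bounds imply
\begin{equation}\label{eq:rep}
\gamma\avg g\le C\lambda .
\end{equation}

\textit{The competitor.} Relabel the $x_p$ by a uniformly random permutation. Let $Z$ be independent and uniform in $B(0,R)$, where $R^{2b}=\gamma/(\theta\lambda)$. Place cell $p$ of $S_1$ at $x_p$. Place cell $p$ of $S_2$ at $x_p$ if it is marked, and at $x_p+Z$ otherwise. Without the shift $Z$, the two clusters would contribute $\frac12H^*+o(1)$ internally to $\cL^\circ$. The further expected contributions are as follows.
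\begin{itemize}
\item Within $S_2$, the shift affects a fraction at most $2\theta+o(1)$ of the pairs. By \eqref{eq:elem}, Jensen's inequality and \eqref{eq:rep}, the mean increase of $\psi$ on them is at most
\[
\log2+\log(1+R^{2b}\avg g)\le C\log(e/\theta).
\]
This costs at most $C\theta\lambda\log(e/\theta)$. Their new repulsion is at most $C\theta\lambda$ by \eqref{eq:shift}.
\item The repulsion between $S_1$ and the unmarked cells of $S_2$ is at most $C\theta\lambda$ by \eqref{eq:shift}. The repulsion between $S_1$ and the marked cells of $S_2$ is at most $C\theta\lambda$ by \eqref{eq:rep}.
\item Twin pairs have zero attraction. The other pairs between the clusters have weight $o(n^{-2})$, and the mean of $\psi$ over them is bounded. They contribute $o(1)$.
\end{itemize}
By Lemma~\ref{lem:jitter}, there is a constant $C_4$, depending only on $b$ and $d$, such that
\begin{equation}\label{eq:comp}
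\inf\cL\le\tfrac12H^*+C_4\,\theta\lambda\log(e/\theta)+o(1).
\end{equation}
Subtracting \eqref{eq:within}, we find that every minimizer has $\cL_\times(Y)\le\varphi\Lambda/100+o(1)$. The hypotheses make $\gamma/\varphi$ large. For large $M$, Lemma~\ref{lem:twins} therefore gives $\err(Y,\mathcal S)\ge\theta/4$, and \eqref{eq:thetalow} completes the proof. \hfill$\square$

\end{document}
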